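\documentclass[a4paper,aps,amsmath,amssymb,10pt]{revtex4}
\usepackage{bm,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}_Q}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Limit shape of $N$ reuniting random walkers with mixed boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the space-time shape of $N$ Brownian walkers that leave a wall together, repel through a Lieb-Liniger contact interaction, and reunite after unit time. The coupling is $c\sqrt N$ and the box has length $L\sqrt N$, for any fixed $0<c<\infty$ and $0<L\le\infty$. The walls may be absorbing, reflecting or partially absorbing; an even number of walkers on a finite ring is also covered. We prove that the rescaled density of walkers concentrates, uniformly in time and at speed $N^2$, on the following profile. For $Q,v>0$, the density at
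\[
\tau=\frac{\D[\im g(\cdot+iv)]}{2\,\D[k]},\qquad x=2v\tau+\frac{\D[\re g(\cdot+iv)]}{\D[1]}
\]
is that of the Lieb-Liniger ground state with Fermi quasi-momentum $Q$, and the profile is symmetric about $\tau=1/2$. Here $\D[f]$ is the endpoint value of the solution of Lieb's integral equation with source $f$, and $g$ is a Cauchy transform of the equilibrium measure of a constrained Coulomb gas. The formula holds on both sides of the critical length at which the walkers begin to press on the far wall. For absorbing walls we also prove that the top walker follows the edge of the shape, which is a Legendre transform of $v\mapsto g(iv)$.
\end{abstract}
\maketitle

\section{Introduction}
Release many random walkers from one point and ask them to meet there again. If they ignore each other, they stay in a thin cloud. If they are forbidden to touch, they swell into a watermelon \cite{Fisher} whose cross-sections are laws of random matrix theory. Squeezing the watermelon into a box produces the Douglas-Kazakov transition of two-dimensional Yang-Mills theory \cite{DK,FMS,SMCF}, and the squeezed walkers are well understood too \cite{GM,LW}. All of this rests on the fact that vicious walkers are free fermions.

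P\'erez Castillo and Dupic \cite{PD} allowed the walkers to cross at a finite cost, which turns the fermions into a Lieb-Liniger gas. They wrote the reunion probability as a sum over Bethe roots, using norm formulas that have since been proved by van Diejen \cite{vD}. They proposed a Coulomb gas analysis for large $N$ and expected the density of bosons to enter it.

Here we determine that density at every point of space and time, when the coupling and the length of the box are of order $\sqrt N$. This is the regime in which neither the interaction nor the crossings are a perturbation. We show that the equilibrium measure of the Coulomb gas is a superposition of Fermi seas, and we build from it an explicit parametrization of the shape (Theorem \ref{t:shape}). We prove that the walkers concentrate on this shape in all four models of \cite{PD}, with non-attractive walls and, on the ring, an even number of walkers (Theorem \ref{t:conv}). For absorbing walls we prove that all the ordered trajectories converge, including the top one (Theorem \ref{t:top}).

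The closest earlier theorem we know is the limit shape of uniform alternating sign matrices, due to Bufetov and Obukhov \cite{BO}. It concerns one point of the six-vertex model; formulas for a range of weights are announced in \cite{Buf}. Our coordinates, a Fermi quasi-momentum and an imaginary boost, are not new. Coordinates of this kind appear in \cite{BO} and in the hydrodynamic study of emptiness formation \cite{AK}, and in real time they are the Fermi points of zero-entropy hydrodynamics \cite{DDKY}. What we add is the solution of the reunion problem for every $c$, including the confined phase, and a proof that needs no general variational principle. A single Bethe state bounds the reunion amplitude from below. The explicit flow, used as an exponential weight in the manner of Davies \cite{Davies}, bounds it from above, and the two bounds agree. Arctic curve theorems for the six-vertex model \cite{Agg,LZ} use stochastic monotonicity of the interacting paths. We use an iteration of De Giorgi type instead.

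In sect. \ref{MD} we define the models. Sect. \ref{BW} contains the lower bound and sect. \ref{LH} the construction of the flow. In sect. \ref{LS} we state and prove the three theorems. The last section lists some open questions.

\section{Model definitions}
\label{MD}
Fix $0<c<\infty$ and $0<L\le\infty$. Take the Hamiltonian of \cite{PD} with coupling $c\sqrt N$ in a box of length $L\sqrt N$, and measure heights in units of $\sqrt N$. This gives
\[
H=-\frac1N\sum_{i}\frac{\partial^2}{\partial x_i^2}+2c\sum_{i<j}\delta(x_i-x_j)\qquad\text{on }[0,L]^N .
\]
Constants $C$ may depend on the fixed parameters, but not on $N$.

\subsection{Boundary conditions}
We impose $\partial_i\Psi=N\alpha\Psi$ at $x_i=0$ and $\partial_i\Psi=-N\beta\Psi$ at $x_i=L$, with fixed $\alpha,\beta\in[0,\infty]$. Model I (absorbing) is $\alpha=\beta=\infty$, model III (reflecting) is $\alpha=\beta=0$, and model IV (mixed) is the general case. For $L=\infty$ there is no second wall. In model II (periodic) we put $2N$ walkers on the ring $\mathbb R/2L\mathbb Z$, with $L<\infty$ and the same factor $1/N$ in $H$. We write the proofs for the box and indicate the changes for the ring.

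\subsection{The reuniting walkers}
Let $\bm\epsilon=(\epsilon,\dots,\epsilon)$ and
\[
\Psi_\tau(\bm x)=\langle\bm x|e^{-\tau H}|\bm\epsilon\rangle,\qquad G_L=\Psi_1(\bm\epsilon)=\|\Psi_{1/2}\|^2 .
\]
The reunion probability of \cite{PD} is $F_N(L)=\lim_{\epsilon\to0}G_L/G_\infty$. By the Feynman-Kac formula, $G_L$ is the total mass of a measure on labelled trajectories $x_i(\tau)$, $0\le\tau\le1$. These are Brownian paths from $\epsilon$ to $\epsilon$, of variance $2/N$ per unit time, reflected or killed at the walls, and weighted by
\[
\exp\Big(-2c\sum_{i<j}\int_0^1\delta\big(x_i(\tau)-x_j(\tau)\big)\,d\tau\Big).
\]
We write $\mathbb P$ for the normalized measure. As in \cite{PD}, $\epsilon$ tends to zero before $N$ grows: every estimate below holds uniformly for $0<\epsilon\le\epsilon_N$, with $\epsilon_N$ small enough.

Put $\omega=\epsilon$ if $\alpha=\infty$, and $\omega=1$ otherwise and on the ring. We use two standard Gaussian estimates for a single walker, whose kernel we call $p_\tau$. First, for fixed $\delta>0$ and bounded $\phi$ with $\phi(x)\le x^2/4\delta$, the method of images gives
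\begin{equation}
\|e^{N\phi}p_\delta(\epsilon,\cdot)\|_2\le\omega\, e^{o(N)} .
\label{one}
\end{equation}
In particular $p_1(\epsilon,\epsilon)\le\omega^2e^{o(N)}$. Second, for fixed $\zeta,\Delta>0$ and large $N$, the paths that move by more than $\zeta$ in some time window of length $\Delta$ have mass at most
\begin{equation}
\omega^2e^{-N\zeta^2/(C\Delta)} .
\label{osc}
\end{equation}

\subsection{The Coulomb gas}
Let
\[
K(k)=\frac{c}{\pi(k^2+c^2)},\qquad \Lambda(k)=\log\Big(1+\frac{c^2}{k^2}\Big).
\]
Let $\mathcal A_L$ be the set of even, bounded, compactly supported probability densities $\nu$ with $\nu\le L/2\pi+K*\nu$. Their energy is
\begin{equation}
I(\nu)=\int k^2\nu(k)\,dk+\iint\Lambda(k-q)\nu(k)\nu(q)\,dk\,dq .
\label{I}
\end{equation}
It is strictly convex, because the Fourier transform of $\Lambda$ is $2\pi(1-e^{-c|t|})/|t|>0$. For $L=\infty$ the constraint disappears. Then \eqref{I} is the eigenvalue functional of Hoppe's two-matrix model, whose minimizer is known in terms of elliptic integrals \cite{Hoppe,KKN}. We shall not need that expression.

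\section{Bethe's wave-functions and a lower bound}
\label{BW}
One term of the sum over Bethe roots is enough for the lower bound. Neither completeness nor the exact norm is needed.

\begin{proposition}
\label{p:low}
For every $\nu\in\mathcal A_L$ we have $G_L\ge\omega^{2N}\exp[-N^2(I(\nu)+o(1))]$. In model II, $I$ is replaced by $2I$.
\end{proposition}

\begin{proof}
Adding an absorbing wall decreases $G_\infty$, and each element of $\mathcal A_\infty$ lies in $\mathcal A_L$ for large $L$. So we may assume $L<\infty$.

\emph{The roots.} Let $\theta_a(k)=2\arctan(k/a)$, with $\theta_0\equiv\pi$ and $\theta_\infty\equiv0$. In logarithmic form the Bethe equations \cite{Gaudin,PD,vDE} read
\begin{equation}
B_j(\bm k):=2NLk_j+\sum_{l=1}^N\big[\theta_c(k_j-k_l)+\theta_c(k_j+k_l)\big]+\chi(k_j)=2\pi m_j ,
\label{bethe}
\end{equation}
with integers $m_j$ and $\chi(k)=\theta_\alpha(k)+\theta_\beta(k)-\theta_c(2k)$. The function $y(k)=(Lk+\theta_c*\nu(k))/\pi$ satisfies $y(0)=0$ and $y'\ge2\nu$. Let $\bar k_j$ be the least solution of $2\int_0^{\bar k_j}\nu=j/N$, and take $m_j=\lfloor Ny(\bar k_j)\rfloor+1$. Then $2\le m_1<\dots<m_N$. Since $\theta_c$ is bounded and monotone, $B_j(\bar{\bm k})-2\pi m_j=O(1)$.

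As in \cite{YY}, the Jacobian matrix of $B$ is symmetric and at least $2NL$ times the identity. Hence \eqref{bethe} has a real solution, and $|\bm k-\bar{\bm k}|_2=O(N^{-1/2})$. For large $N$ the function
\[
z\mapsto2NLz+\sum_l[\theta_c(z-k_l)+\theta_c(z+k_l)]+\chi(z)
\]
is increasing, has slope at most $CN$, and is at most $2\pi$ at $z=0$. Therefore $k_1$ and all the gaps $k_{j+1}-k_j$ are at least $1/(CN)$. This separation controls the logarithmic singularity of $\Lambda$, and so
\begin{equation}
\frac1N\sum_jk_j^2+\frac1{N^2}\sum_{i<j}\big[\Lambda(k_j-k_i)+\Lambda(k_j+k_i)\big]\longrightarrow I(\nu).
\label{Ilim}
\end{equation}

\emph{The wave-function.} The symmetric function given for $x_1\le\dots\le x_N$ by
\[
\psi(\bm x)=\sum_{\bm q}\prod_{i<j}\frac{(q_j-q_i-ic)(q_j+q_i-ic)}{(q_j-q_i)(q_j+q_i)}\prod_j\frac{q_j-i\alpha}{q_j}\,e^{iNq_jx_j}
\]
is an eigenfunction of $H$ with eigenvalue $N\sum_jk_j^2$ \cite{Gaudin,PD,vDE}. The sum runs over the signed permutations $\bm q$ of $\bm k$. For $\alpha=\infty$ the numerator $q_j-i\alpha$ is replaced by $1$.

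The denominator is an antisymmetric polynomial of the least possible degree $N^2$. Terms of lower degree in the numerator therefore cancel in the sum. For $\alpha<\infty$ this gives $\psi(\bm0)=2^NN!$. For $\alpha=\infty$, the same argument applied to the Taylor coefficients gives $\psi(\bm\epsilon)=N!(2iN\epsilon)^N+O(\epsilon^{N+1})$. In both cases $|\psi(\bm\epsilon)|\ge\omega^N$ for small $\epsilon$. The triangle inequality gives
\[
\log\|\psi\|^2\le\sum_{i<j}\big[\Lambda(k_j-k_i)+\Lambda(k_j+k_i)\big]+O(N\log N).
\]
By Cauchy-Schwarz, $G_L=\|\Psi_{1/2}\|^2\ge e^{-N\sum k_j^2}|\psi(\bm\epsilon)|^2/\|\psi\|^2$. Now use \eqref{Ilim}.

In model II take the $2N$ roots $\pm k_j$, for which the Bethe equations are \eqref{bethe} with $\chi\equiv\pi$. The wave-function is a sum over their permutations with coefficients $\prod_{i<j}(1-ic/(q_j-q_i))$, and it equals $(2N)!$ at the origin. Both terms of \eqref{Ilim} are doubled to leading order.
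\end{proof}

\section{Lieb's equation and the hodograph map}
\label{LH}
\subsection{Dressing}
For $Q\ge0$ let $f^{\rm dr}$ be the solution of Lieb's equation
\begin{equation}
f^{\rm dr}(k)-\int_{-Q}^QK(k-q)f^{\rm dr}(q)\,dq=f(k),\qquad |k|\le Q,
\label{lieb}
\end{equation}
and put $\D[f]=f^{\rm dr}(Q)$. The Neumann series converges, and $f^{\rm dr}=f+\int R(\cdot,q)f(q)\,dq$ with a positive symmetric kernel $R$ that is analytic in all its variables. Since $K(k-q)\ge K(k+q)$ for $k,q\ge0$, dressing also preserves the positivity of odd functions on $[0,Q]$.

The \emph{Fermi sea} $\sigma_Q$ equals $1^{\rm dr}/2\pi$ on $[-Q,Q]$ and zero elsewhere, with $\sigma_0=0$. We define the following functions of $Q$:
\[
Z=\D[1]\ge1,\qquad Y=\D[k]\ge Q,\qquad r=R(Q,-Q),\qquad s=2Y/Z,
\]
\[
n=\int\sigma_Q,\qquad e=\int k^2\sigma_Q,\qquad\mu=\D[k^2]/Z,\qquad P=n\mu-e .
\]
The last four are the density, energy density, chemical potential and pressure of the ground state.

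Write $u=f^{\rm dr}$, $u_\pm=u(\pm Q)$ and $\check f(k)=f(-k)$. Differentiating \eqref{lieb} gives the classical identities
\[
\partial_Qu=R(\cdot,Q)u_++R(\cdot,-Q)u_-,\qquad\partial_ku=(f')^{\rm dr}-R(\cdot,Q)u_++R(\cdot,-Q)u_- .
\]
Adding them at $k=Q$, and integrating each of them over $k$, we get
\begin{equation}
\frac{d}{dQ}\D[f]=\D[f']+2r\D[\check f],\qquad
\frac{d}{dQ}\int\sigma_Qf=\frac{Z}{2\pi}\D[f+\check f],\qquad
\int\sigma_Qf'=\frac{Z}{2\pi}\D[f-\check f].
\label{id}
\end{equation}
The middle identity needs only continuity of $f$. In particular
\begin{equation}
Z'=2rZ,\quad Y'=Z-2rY,\quad n=\frac{ZY}{\pi},\quad n'=\frac{Z^2}{\pi},\quad e'=\mu n',\quad\mu'=s,\quad P'=ns .
\label{thermo}
\end{equation}

Iterating \eqref{lieb} $m$ times and using $\|K^{*m}\|_\infty=1/(\pi mc)$, we find $1^{\rm dr}\le m+2n/(mc)$. Optimizing in $m$ gives the first of the bounds
\begin{equation}
\sup\sigma_Q\le C(1+\sqrt n),\qquad n\le C(1+Q)^2,\qquad Z\le C\sqrt{1+Q}.
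\label{growth}
\end{equation}
The second follows by integration, and the third from $QZ(Q)^2\le\pi n(2Q)$. Thus $n$ and $\mu$ increase from $0$ to $\infty$, and $e$ is a convex superlinear function of $n$. Its Legendre transform $\mathcal P$ is $C^1$, vanishes on $(-\infty,0]$, and satisfies $\mathcal P(\mu)=P$ and $\mathcal P'(\mu)=n$.

We shall use three more facts.
\begin{enumerate}
\item[(D1)] For odd $f$, $\D[f]/Y$ is a weighted mean of $f(k)/k$ over $0<k\le Q$. This is the positivity noted above.
\item[(D2)] $|\D[f]|\le|f(Q)|+CZ\|f\|_1$. Indeed, $f^{\rm dr}-f$ is the dressing of a function bounded by $\|K\|_\infty\|f\|_1$.
\item[(D3)] If $f$ is even, continuous and integrable, and $\D[f]/Z$ is monotone in $Q$, then $\D[f]/Z\to0$ as $Q\to\infty$. Indeed, its integral against $dn$ is $\int\sigma_Qf=O(\sqrt n)$, by \eqref{id} and \eqref{growth}.
\end{enumerate}

\subsection{Superpositions of Fermi seas}
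Let $\eta$ be a finite positive measure with compact support in $[0,\infty)$, not concentrated at $0$, and let $\nu=\int\sigma_Q\,\eta(dQ)$. For $\im k>0$ put
\begin{equation}
g(k)=2i\int\Big(\frac1{k-q}-\frac1{k-q+ic}\Big)\nu(q)\,dq,\qquad\gamma(v)=g(iv).
\label{g}
\end{equation}
On horizontal lines $\re g$ is even and $\im g$ is odd. The real part is the Poisson integral of $2\pi(\nu-K*\nu)$. The map $v\mapsto g(\cdot+iv)$ is bounded and continuous from $[0,\infty)$ to $L^2$. Since $g=O(|k|^{-2})$, it is also bounded in $L^1$. For $Q,v>0$ define
\begin{equation}
T=\frac{\D[\im g(\cdot+iv)]}{2Y},\qquad\xi=\frac{\D[\re g(\cdot+iv)]}{Z},\qquad X=\xi+2vT .
\label{map}
\end{equation}
These functions are analytic up to $Q=0$, where $\xi=\gamma(v)$ and $T=-\gamma'(v)/2$. The Cauchy-Riemann equations and \eqref{id} give
\begin{equation}
\xi_Q=sT_v,\qquad\xi_v=-sT_Q-2T .
\label{CR}
\end{equation}
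Eliminating either unknown with the help of \eqref{thermo}, we obtain
\begin{equation}
\nabla\cdot(Y^2\nabla T)=0,\qquad\nabla\cdot(Z^2\nabla\xi)=0 .
\label{pde}
\end{equation}
The first equation is also solved by $T_v$, by $v$, and by $J(Q)=\int_Q^\infty Y^{-2}$. Since $J\to\infty$ as $Q\to0$, the maximum principle for its bounded solutions needs no condition on the side $Q=0$: one subtracts a small multiple of $J$.

\begin{lemma}
\label{l:sea}
The functions \eqref{map} have the following properties.
\begin{enumerate}
\item[(a)] Unless $Q$ is a positive atom of $\eta$, $\xi$ extends continuously to $(Q,0)$, with value $\eta((Q,\infty))$.
\item[(b)] $T\to0$ as $Q+v\to\infty$. In the open quadrant $T_v<0$, $T>0$ and $\xi\ge0$. The function $\gamma$ is strictly convex and decreasing.
\item[(c)] Define $T(Q,0)=\lim_{v\downarrow0}T(Q,v)\le\infty$. Up to a function continuous on the closed quadrant, $2YT$ equals
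\[
\frac1\pi\int\log\Big|\frac{Q+iv+q}{Q+iv-q}\Big|\,Z(q)\,\eta(dq).
\]
\item[(d)] On an open interval disjoint from $\supp\eta$, $T(\cdot,0)$ is a strictly convex function of $J$. If the interval is unbounded, $T(\cdot,0)$ is strictly decreasing in $Q$. If the interval starts at $0$, then $T(\cdot,0)$ is strictly increasing in $Q$ and $T$ is continuous at the origin.
\item[(e)] With $U=\Lambda*\nu$, we have $\D[U]/Z=\int_Q^\infty T(q,0)\,d\mu(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $f_q=\sigma_q-K*\sigma_q$ with $q>0$. If $Q\le q$, then $f_q=1/2\pi$ on $[-Q,Q]$, so $\D[f_q]=Z/2\pi$. If $Q>q$, then $f_q^{\rm dr}=\sigma_q$, so $\D[f_q]=0$. Integrate against $\eta$, and note that $\nu-K*\nu$ is bounded and is continuous at $Q$.

(b) By (D1), $T\to0$ as $v\to\infty$, uniformly in $Q$. By (D2) and \eqref{growth}, $|T|\le CZ/Y\to0$ as $Q\to\infty$, uniformly in $v$.

Suppose first that $\eta$ has a smooth density with compact support in $(0,\infty)$. Then $\nu$ is smooth and $g$ is smooth up to the real axis. The same two estimates show that $T_v$ is bounded and vanishes at infinity. By (a) and \eqref{CR}, $T_v\le0$ on $v=0$, so the maximum principle gives $T_v\le0$ everywhere. Weak approximation extends this inequality to every $\eta$.

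By the strong maximum principle the inequality is strict, since otherwise $T$, $\gamma$ and $\nu$ would vanish identically. Hence $T>0$. The analytic function $\gamma$ is convex, nonzero and tends to zero, so it is strictly convex and decreasing. Finally $\xi_Q<0$, and (D3) gives $\xi\ge0$.

(c) The derivative of $\nu$ is $\frac1{2\pi}\int(\delta_{-q}-\delta_q)Z(q)\,\eta(dq)$ plus a bounded function of compact support. Integrating by parts in \eqref{g} gives the claim for $\im g(Q+iv)$. The remaining term $\int R(Q,q)\im g(q+iv)\,dq$ is continuous, by the $L^2$ continuity of $g$.

(d) By (a), $\xi(\cdot,0)$ is constant on the interval. By odd reflection in $v$, $\xi$ extends across it as a smooth solution of \eqref{pde}. So $T_v=\xi_Q/s$ is smooth up to the interval and vanishes on it. Hopf's lemma gives $T_{vv}<0$ there, that is, $(Y^2T_Q)_Q>0$. This is strict convexity in $J$.

On an unbounded interval, $T(\cdot,0)$ is positive and tends to zero with $J$, so it increases with $J$. If the interval starts at $0$, then $\nu-K*\nu$ is constant near $0$. Thus $g$ continues analytically there, and $T$ is continuous at the origin by (D1). A strictly convex function that stays bounded as $J\to\infty$ decreases with $J$.

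(e) The functions
\[
U_v(k)=\int\log\frac{(k-q)^2+(v+c)^2}{(k-q)^2+v^2}\,\nu(q)\,dq
\]
are even and integrable, and $U_v'=-\im g(\cdot+iv)$. By \eqref{id}, $(\D[U_v]/Z)'=-sT(Q,v)$. By (D3), $\D[U_v]/Z=\int_Q^\infty T(q,v)\,d\mu(q)$. Let $v\downarrow0$, using uniform convergence on the left and monotone convergence on the right.
\end{proof}

\subsection{The optimal superposition}
For $L<\infty$, minimize $I(\int\sigma_Q\,\eta(dQ))$ over positive measures $\eta$ on $[0,\infty)$ with
\begin{equation}
\int d\eta=L,\qquad\int n\,d\eta=1 .
\label{constr}
\end{equation}
Since $I\ge\int e\,d\eta$ and $e/n\to\infty$, a minimizing sequence is tight and the constraints pass to the limit. By lower semicontinuity there is a minimizer $\eta$. By strict convexity the corresponding density $\nu$ is unique. It is bounded by \eqref{growth}, so $U=\Lambda*\nu$ is bounded and continuous.

The measure $\eta$ also minimizes, under \eqref{constr}, the integral of the first variation $e+2\int\sigma_QU$. Regard this variation as a function of $n$, and take a supporting line $Fn-F_0$ of its convex envelope at $n=1/L$. Then
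\begin{equation}
w:=e+2\int\sigma_QU-Fn+F_0\ge0,\qquad w=0\ \text{ on }\supp\eta .
\label{kkt}
\end{equation}
By convexity of $I$, these conditions are also sufficient for a minimum. Since $w\to\infty$, the support is compact; call its extreme points $b\le a$. Since $\sigma_Q-K*\sigma_Q\le1/2\pi$ everywhere, $\nu\in\mathcal A_L$. By \eqref{id} and Lemma \ref{l:sea}(e),
\begin{equation}
w_1:=\frac{dw}{dn}=\mu+2\int_Q^\infty T(q,0)\,d\mu(q)-F,\qquad dw_1=\big(1-2T(Q,0)\big)\,d\mu .
\label{w1}
\end{equation}

\begin{lemma}
\label{l:opt}
We have $b<a$ and $\supp\eta=[b,a]$, and $\eta$ has no positive atom. The functions $T$ and $\xi$ are continuous on the closed quadrant. The function $T(\cdot,0)$ increases strictly on $[0,b]$, equals $1/2$ on $[b,a]$, and decreases strictly to $0$ on $[a,\infty)$.
\end{lemma}

\begin{proof}
At a positive point of $\supp\eta$ we have $w=w_1=0$. Hence $T(\cdot,0)$ cannot exceed $1/2$ throughout an interval adjacent to such a point, because \eqref{w1} would then make $w$ negative. Being an increasing limit, $T(\cdot,0)$ is lower semicontinuous, so it is at most $1/2$ at such points. By Lemma \ref{l:sea}(c) there is no positive atom, and therefore $b<a$.

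Suppose the support had a gap $(Q_1,Q_2)$. By Lemma \ref{l:sea}(d), if $T(\cdot,0)>1/2$ somewhere in the gap, the same holds on an interval adjacent to a positive endpoint. This was just excluded. So $w$ is convex in $n$ on the gap. It is nonnegative and vanishes at both ends, so $w\equiv0$ and $T(\cdot,0)\equiv1/2$ there. This contradicts strict convexity.

Thus $w=0$ on $[b,a]$, and $T(\cdot,0)=1/2$ almost everywhere on it. The average of $-\log|\cdot-q|$ over an interval with endpoint $Q$ is at most $-\log|Q-q|+C$. By dominated convergence and Lemma \ref{l:sea}(c), $T(Q,0)$ is therefore the limit of its one-sided averages. Hence $T(Q,0)=1/2$ at every positive $Q\in[b,a]$.

A logarithmic potential whose restriction to the support is continuous at a point is continuous at that point as a function on the plane (the continuity principle, \cite[Sect. II.3]{ST}). So $T$ is continuous away from the origin. The monotonicity claims follow from Lemma \ref{l:sea}(d), and with Lemma \ref{l:sea}(b) they give $0<T\le1/2$.

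It remains to treat the origin when $b=0$. For each $\zeta>0$ there is $C_\zeta$ such that $1/2-T\le\zeta+C_\zeta v$ on the three sides of $(0,a)\times(0,1)$ other than $Q=0$. By the maximum principle this holds inside, so $T\to1/2$ at the origin. The continuity of $\xi$ is Lemma \ref{l:sea}(a).
\end{proof}

We can now locate the transition. We have $-\gamma'\le1$, and $\gamma(v)\le2c/(v(v+c))$ by \eqref{g}. Hence
\[
\eta((0,\infty))=\gamma(0)\le\min_{v>0}(v+2/v)=2\sqrt2 .
\]
For $L=3$, therefore, $\eta$ has an atom at $0$. Let $L_*$ be the value of $\gamma(0)$ for $L=3$.

Whenever $b=0$, changing the mass at $0$ preserves \eqref{kkt}, so the same $\nu$ is optimal for every length at least $\gamma(0)$. It follows that for $L\ge L_*$ we have $b=0$, $\gamma(0)=L_*$, and $\nu$ does not depend on $L$. For $L<L_*$ we must have $b>0$, and so $\gamma(0)=L$. For $L=\infty$ we use the solution for $L=3$.

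\subsection{The flow and its action}
For $0<\tau\le1/2$ define
\begin{equation}
h(\tau)=\min_{v\ge0}\,[\gamma(v)+2v\tau],\qquad\mathcal R=\{(x,\tau):0<\tau\le\tfrac12,\ 0\le x\le h(\tau)\}.
\label{h}
\end{equation}
The function $h$ is concave and $C^1$. Taking $v=\tau^{-1/3}$ shows that $h(\tau)=O(\tau^{2/3})$. Put $\tau_*=T(0,0)$, so that $\tau_*<1/2$ exactly when $b>0$. Then $h(\tau)=\gamma(0)$ if and only if $\tau\ge\tau_*$.

\begin{lemma}
\label{l:homeo}
The map $(X,T)$ is a homeomorphism from $[0,\infty)^2$ onto $\mathcal R$, and an analytic diffeomorphism between the interiors.
\end{lemma}

\begin{proof}
Fix $0<\tau<1/2$. By Lemma \ref{l:opt}, the set where $T(\cdot,0)\ge\tau$ is an interval $[Q_-,Q_+]$ with $Q_+>a$. Since $T$ decreases strictly to zero in $v$, the level set $T=\tau$ is a continuous graph over this interval. Along its interior, \eqref{CR} gives
\[
\frac{dX}{dQ}=\frac{s\,(T_Q^2+T_v^2)}{T_v}<0 .
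\]
At $Q_+$ we have $v=0$ and $X=0$. If $\tau\le\tau_*$, then $Q_-=0$ and $\gamma'(v)=-2\tau$ there, so $X=h(\tau)$. If $\tau>\tau_*$, then $0<Q_-<b$ and $v=0$ there, so $X=L=h(\tau)$.

The level set $T=1/2$ is $[b,a]\times\{0\}$. On it $X=\eta((Q,\infty))$ decreases strictly from $h(1/2)$ to $0$. The map is thus a continuous bijection. It is proper because $T\to0$ at infinity. Its Jacobian in the interior is $s|\nabla T|^2>0$.
\end{proof}

So $Q$ and $v$ are functions on $\mathcal R$. We extend them continuously to $[0,L]\times(0,1/2]$ by setting
\[
Q=0,\qquad v=\min\{v'\ge0:\gamma(v')+2v'\tau\le x\}\qquad\text{for }x>h(\tau).
\]
Then $\rho:=n(Q)$, $e$, $\mu$ and $P$ become functions of $(x,\tau)$. Note that $v=0$ at $x=0$, at $\tau=1/2$, and for $x\ge\gamma(0)$, in particular at $x=L$.

\begin{proposition}
\label{p:flow}
The equation $\partial_\tau\rho+\partial_x(2\rho v)=0$ holds weakly, with no flux at the walls, and $\int\rho\,dx=1$. There is a $C^1$ function $\Phi$ with
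\[
\Phi_x=v,\qquad\Phi_\tau+\Phi_x^2=\mu,\qquad\Phi(\cdot,\tfrac12)=0 .
\]
With $M_\delta=\int_\delta^{1/2}\mu(0,\tau)\,d\tau$, we have $0\le\Phi(x,\delta)+M_\delta\le x^2/4\delta$ and
\begin{equation}
I_\delta:=2M_\delta-2\int_\delta^{1/2}\!\!\int P\,dx\,d\tau\longrightarrow I(\nu)\qquad(\delta\to0).
\label{dual}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{CR}, $dX-2v\,dT=s(T_v\,dQ-T_Q\,dv)$. Since $ns=2Y^2/\pi$, the form $\rho\,(dx-2v\,d\tau)$ is closed inside $\mathcal R$, by \eqref{pde}. The form $v\,dx+(\mu-v^2)\,d\tau$ is closed there too, because its differential is
\[
dv\wedge(dX-2v\,dT)+s\,dQ\wedge dT=0 .
\]
Outside $\mathcal R$ the first form vanishes. The second equals $d(vx-v^2\tau-\int_0^v\gamma)$ for $x<\gamma(0)$ and vanishes for $x\ge\gamma(0)$. Both forms are continuous across the $C^1$ interfaces, so they are weakly closed on the whole strip. This gives the continuity equation and $\Phi$.

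The mass at $\tau=1/2$ is $\int n\,d\eta=1$. Since $\xi\ge0$ and $\gamma\ge0$, we have $0\le v\le x/2\tau$. Together with $\Phi(0,\delta)=-M_\delta$, this gives the bounds on $\Phi$.

For \eqref{dual} we may assume $L<\infty$. The two equations of motion imply
\[
\partial_\tau(\rho v)+\partial_x(2\rho v^2-P)=0,\qquad\partial_\tau(e-\rho v^2)+\partial_x\big(2\rho v(\mu-v^2)\big)=0 .
\]
These hold inside $\mathcal R$, and weakly on the strip as before. So $\int(e-\rho v^2)\,dx$ is constant and equal to $E:=\int e\,d\eta$. It follows that
\[
\frac d{d\tau}\int\rho\,(\Phi-xv)\,dx=E+2\int P\,dx-LP(L,\tau).
\]
The integral on the left vanishes at $\tau=1/2$. At $\tau=\delta$ it is $-M_\delta+O(h(\delta)^2/\delta)=-M_\delta+o(1)$. Hence
\[
I_\delta=M_\delta+\frac E2-L\int_0^{1/2}P(L,\tau)\,d\tau+o(1).
\]
The side $x=0$ corresponds to $v=0$, $Q\ge a$. By Fubini's theorem and $w_1(a)=0$,
\[
M_0=\tfrac12\mu(a)+\int_a^\infty T(Q,0)\,d\mu=F/2 .
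\]
If $b>0$, contact with the wall $x=L$ corresponds to $v=0$, $Q\le b$. Since $w(b)=w_1(b)=0$,
\[
\int_0^{1/2}P(L,\tau)\,d\tau=\int_0^b\big(\tfrac12-T(Q,0)\big)\,dP=\tfrac12\int_0^bn\,dw_1=\tfrac12w(0)=F_0/2 .
\]
If $b=0$, both sides of this equality vanish. Thus $I_\delta\to(E+F-LF_0)/2$. Finally, $\int w\,d\eta=0$ says that $F-LF_0=E+2\int U\nu$. So the limit is $E+\int U\nu=I(\nu)$.
\end{proof}

\section{Limit shapes for models I to IV}
\label{LS}
We can now state the results. In all three theorems $0<c<\infty$ and $0<L\le\infty$ are fixed, in the units of sect. \ref{MD}. We extend $h$ and $\rho$ to $0\le\tau\le1$ by the symmetry $\tau\mapsto1-\tau$, with $h=0$ and $\rho=\delta_0$ at the two ends.

\begin{theorem}[The shape]
\label{t:shape}
The energy \eqref{I} has a unique minimizer $\nu_L$ in $\mathcal A_L$. Build $g$, $X$, $T$ and $h$ from it by \eqref{g}, \eqref{map} and \eqref{h}. Then $(X,T)$ extends to a homeomorphism from $[0,\infty)^2$ onto $\mathcal R$, and
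\begin{equation}
\rho\big(X(Q,v),T(Q,v)\big)=\frac1\pi\,\D[1]\,\D[k],\qquad\rho(x,\tau)=0\quad\text{for }x>h(\tau),
\label{final}
\end{equation}
defines a probability density at each time $0<\tau\le1/2$. There is a critical length $L_*=L_*(c)\le2\sqrt2$. For $L\ge L_*$ we have $\nu_L=\nu_\infty$ and $\max h=L_*$. For $L<L_*$ there is $0<\tau_*<1/2$ such that $h=L$ exactly on $[\tau_*,1-\tau_*]$, and $\rho(L,\tau)>0$ in the interior of this interval.
\end{theorem}

\begin{theorem}[Convergence]
\label{t:conv}
Consider model I, III or IV, with $\alpha,\beta\in[0,\infty]$, and let $d$ be the bounded-Lipschitz distance. For every $\zeta>0$ there is $\kappa>0$ such that, for large $N$,
\[
\mathbb P\Big[\sup_{0\le\tau\le1}d\Big(\frac1N\sum_i\delta_{x_i(\tau)},\ \rho(x,\tau)\,dx\Big)>\zeta\Big]\le e^{-\kappa N^2}.
\]
The same holds for the $2N$ walkers of model II, with the density $\rho(|x|,\tau)$ on $[-L,L]$. In models I, III and IV, moreover, $N^{-2}\log F_N(L)\to I(\nu_\infty)-I(\nu_L)$.
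\end{theorem}

\begin{theorem}[The top walker]
\label{t:top}
Consider model I and let $x_{(1)}\le\dots\le x_{(N)}$ be the ordered positions. Let $\mathcal X(y,\tau)\in[0,h(\tau)]$ be the solution of $\int_0^{\mathcal X}\rho(x,\tau)\,dx=y$, with $\mathcal X=0$ at $\tau=0,1$. Then
\[
\max_j\ \sup_{0\le\tau\le1}\big|x_{(j)}(\tau)-\mathcal X(j/N,\tau)\big|\longrightarrow0\qquad\text{in probability}.
\]
In particular the top walker converges uniformly to $h$.
\end{theorem}

As a check, set $c=L=\infty$ formally. Then $Z=1$, $Y=Q$, and $\nu_\infty$ is the semicircle law of radius $2$. This gives $\gamma(v)=\sqrt{v^2+4}-v$, $h(\tau)=4\sqrt{\tau(1-\tau)}$ and $L_*=2$. With diffusion constant $1/2$ in place of $1$, this is the critical length $\sqrt{2N}$ of vicious walkers \cite{SMCF}.

\subsection{The upper bound and the proofs of Theorems \ref{t:shape} and \ref{t:conv}}
Let $E(m,\ell)$ be the ground-state energy of $-\sum\partial_i^2+2c\sum_{i<j}\delta(x_i-x_j)$ for $m$ particles in an interval of length $\ell$. We use the result of Lieb and Liniger \cite{LL} (see also \cite{YY,Dorlas}): with periodic conditions, $E(m,\ell)/\ell\to e(Q)$ when $\ell\to\infty$ and $m/\ell\to n(Q)$.

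\begin{lemma}
\label{l:weight}
Let $\phi(x,\tau)$ be $C^1$ for $\tau_1\le\tau\le\tau_2$, with bounded support in $x$. For real $\Psi\in L^2$,
\[
\big\|e^{N\sum\phi(x_i,\tau_2)}e^{-(\tau_2-\tau_1)H}\Psi\big\|\le\exp\Big[N^2\Big(\iint\mathcal P(\phi_\tau+\phi_x^2)\,dx\,d\tau+o(1)\Big)\Big]\,\big\|e^{N\sum\phi(x_i,\tau_1)}\Psi\big\| .
\]
\end{lemma}

\begin{proof}
We first pass from periodic to Neumann conditions, following Robinson \cite{Rob}. Reflect a Neumann state across both endpoints, and cut it off in each variable over a distance $\sqrt\ell$. Choose the cutoff so that its squares at mirror points add up to one. This preserves the norm, does not increase the interaction, and adds at most $Cm/\ell$ to the kinetic energy. Thus
\[
E^{\rm per}(m,\ell+2\sqrt\ell)\le E^{\rm Neu}(m,\ell)+Cm/\ell .
\]
Averaging over the removal of one particle shows that $E^{\rm Neu}(m,\ell)/m$ is nondecreasing in $m$. Since $e/n\to\infty$, this takes care of large densities. Therefore, for each real $\lambda$,
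\[
\inf_m\,[E^{\rm Neu}(m,\ell)-\lambda m]\ge-\ell\,\mathcal P(\lambda)-o(\ell).
\]

Let $V=\phi_\tau+\phi_x^2$. Cut its support into short intervals, impose Neumann conditions on them, and drop the nonnegative wall terms. In the variables $Nx_i$, the operator $H/N$ is the Lieb-Liniger Hamiltonian above. Letting $N\to\infty$ and then refining the intervals, we obtain, uniformly in $\tau$,
\[
H-N\sum_iV(x_i,\tau)\ge-N^2\Big(\int\mathcal P(V)\,dx+o(1)\Big).
\]
Finally, $\psi=e^{N\sum\phi(x_i,\tau)}e^{-(\tau-\tau_1)H}\Psi$ satisfies, in the sense of quadratic forms,
\[
\tfrac12\,\partial_\tau\|\psi\|^2=-\Big\langle\psi,\Big(H-N\sum_iV(x_i,\tau)\Big)\psi\Big\rangle .
\]
Gronwall's inequality completes the proof.
\end{proof}

Let $\nu$ be the optimal superposition of sect. \ref{LH}. Since $0\le\Psi_\delta\le\prod_ip_\delta(\epsilon,x_i)$, Proposition \ref{p:flow} and \eqref{one} give
\[
\big\|e^{N\sum\Phi(x_i,\delta)}\Psi_\delta\big\|\le\omega^Ne^{-N^2(M_\delta-o(1))}.
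\]
Apply Lemma \ref{l:weight} on $[\delta,1/2]$ with $\phi=\Phi$. This is allowed for $L=\infty$ too, because $\Phi$ then vanishes for $x\ge L_*$. We obtain
\begin{equation}
G_L=\|\Psi_{1/2}\|^2\le\omega^{2N}e^{-N^2(I_\delta-o(1))}.
\label{up}
\end{equation}
Compare this with Proposition \ref{p:low} and let $\delta\to0$. By \eqref{dual}, $\nu$ minimizes $I$ over all of $\mathcal A_L$, and
\begin{equation}
N^{-2}\log\big(G_L/\omega^{2N}\big)\longrightarrow-I(\nu).
\label{free}
\end{equation}
The minimizer is unique by strict convexity. With the results of sect. \ref{LH}, this proves Theorem \ref{t:shape} and the statement about $F_N$.

Next fix $0<\tau_0\le1/2$, a $C^1$ function $f$ of bounded support, and a real $\lambda$. We have
\[
G_L\,\mathbb E\big[e^{\lambda N\sum f(x_i(\tau_0))}\big]\le\|\Psi_{1/2}\|\ \big\|e^{-(1/2-\tau_0)H}e^{\lambda N\sum f(x_i)}\Psi_{\tau_0}\big\| .
\]
Choose a smooth $A(\tau)$ with $A=0$ for $\tau\le\tau_0/2$ and $A(\tau_0)=1$. Bound the last norm by Lemma \ref{l:weight}, using $\phi=\Phi+\lambda Af$ on $[\delta,\tau_0]$ and $\phi=\Phi$ on $[\tau_0,1/2]$. Use \eqref{up} and \eqref{free}, and let $\delta\to0$. The result is
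\[
\limsup_{N\to\infty}\frac1{N^2}\log\mathbb E\big[e^{\lambda N\sum f(x_i(\tau_0))}\big]\le\int_0^{\tau_0}\!\!\int\Big[\mathcal P\big(\mu+\lambda(A'f+2vAf')+\lambda^2A^2f'^2\big)-\mathcal P(\mu)\Big]dx\,d\tau .
\]
Since $\mathcal P'(\mu)=\rho$, the continuity equation shows that the right side is $\lambda\int f\rho(\cdot,\tau_0)\,dx+o(\lambda)$. Apply Chernoff's bound with small $\lambda$ of either sign, to finitely many functions $f$. This gives the bound of Theorem \ref{t:conv} at the single time $\tau_0$. Times beyond $1/2$ follow by time reversal.

To make the bound uniform in time, bound the interaction weight by $1$ and use \eqref{osc} and \eqref{free}. For every $\zeta>0$ this gives a $\Delta>0$ such that, with probability at least $1-e^{-N^2}$,
\begin{equation}
\text{all but $\zeta N$ walkers move by at most $\zeta$ in every time window of length $\Delta$.}
\label{equi}
\end{equation}
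Since $\rho(\cdot,\tau)$ is weakly continuous on $[0,1]$, a finite grid of times now suffices.

In model II, extend $\Phi$ evenly. It is $C^1$ on the ring because $v=0$ at $x=0$ and $x=L$. The exponents in \eqref{up} and \eqref{free} are doubled, as in Proposition \ref{p:low}, and the rest of the argument is unchanged. This proves Theorem \ref{t:conv}. \qed

\subsection{The top walker: proof of Theorem \ref{t:top}}
The density $\rho(\cdot,\tau)$ is positive on $[0,h(\tau))$, so $\mathcal X$ is continuous on $[0,1]^2$. In view of Theorem \ref{t:conv}, we only have to exclude walkers at a fixed distance above $h$. Since $h$ is concave and continuous, it is uniformly approximated by minima of finitely many affine functions $\ell\ge h$. Fix such an $\ell$ and $\zeta>0$. We show that, with probability tending to one, no walker reaches $\ell+2\zeta$.

Put
\[
\ell_j=\ell+2\zeta-2^{-j}\zeta,\qquad\delta_j=2^{-j-2}\zeta,\qquad\text{so that }\ell_{j+1}=\ell_j+2\delta_j .
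\]
Let $Ny_j$ be the number of labelled walkers that reach $\ell_j$. By Theorem \ref{t:conv} and \eqref{equi}, $y_0\to0$ in probability. We claim that there is a constant $C_1$ such that, whenever $N\delta_j^2$ is large,
\begin{equation}
\mathbb P\big[\,y_j^{1/3}\le\delta_j/2\ \text{ and }\ y_{j+1}>2C_1\delta_j^{-2}y_j^{5/3}\,\big]\le e^{-N\delta_j^2/2}.
\label{DG}
\end{equation}
Granting this, take $y_*>0$ small. On the event $y_0\le y_*$, and outside the events in \eqref{DG}, induction gives $y_j\le y_*^{(4/3)^j}$. After $O(\log\log N)$ steps this is less than $1/N$, so $y_j=0$. During these steps $\delta_j\ge(\log N)^{-C}$, so the sum of the errors in \eqref{DG} tends to zero. It remains to prove \eqref{DG}.

\emph{Conditioning.} Write $\delta=\delta_j$, $y=y_j$ and $\bar\ell=\ell_j+\delta$. Suppose $M\le Ny$ walkers reach $\bar\ell$; we may assume $M\ge1$. From each of them remove the piece between its first and last visits to $\bar\ell$, and condition on everything that remains. This determines $y$.

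Write the removed pieces as $\bar\ell-z_i$. By the strong Gibbs property of Brownian bridges \cite[Sect. 2]{CH}, their conditional law is $W\,d\mathbb P_0/\mathbb E_0W$. Under $\mathbb P_0$ the $z_i$ are independent bridges from $0$ to $0$, each conditioned to stay above $\bar\ell-L<0$. The weight $W\in[0,1]$ consists of the interactions that involve these pieces and the indicator that the pieces stay positive.

A single conditioned bridge is stochastically increasing in its barrier \cite[Sect. 2]{CH}. So $z_i$ lies stochastically between a free bridge and a Brownian excursion. Let $t_i(\tau)$ be the distance from $\tau$ to the nearer end of the $i$-th time interval. Then
\begin{equation}
\mathbb P_0[\min z_i\le-\delta]\le e^{-N\delta^2},\qquad\mathbb P_0[\max z_i\le\delta/2]\ge\tfrac12,\qquad\mathbb E_0\,z_i(\tau)_+\le C\sqrt{t_i(\tau)/N}.
\label{br}
\end{equation}

\emph{The normalization.} To bound $\mathbb E_0W$ from below we spread the pieces out. Let $\varphi_i=t_i^{2/3}$ and $u=y^{1/3}\le\delta/2$. Note that $Nu^2\ge1$. Let the $u_i$ be independent and uniform on $[0,u]$. The shift $z_i\mapsto z_i+u_i\varphi_i$ preserves the barrier condition, so the Cameron-Martin formula gives
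\[
\mathbb E_0W\ge\mathbb E\big[W(\bm z+\bm{u\varphi})\,e^{-S}\big],\qquad S=\sum_i\Big(\frac N4u_i^2\int\varphi_i'^2\,d\tau+\frac N2u_i\int z_i\,(-d\varphi_i')\Big).
\]
Restrict to the event that every $\max z_i\le\delta/2$, which has probability at least $2^{-M}$, and apply Jensen's inequality conditionally on it. There are two terms to estimate.

First, $\varphi_i$ is concave, and the integrals $\int\varphi_i'^2$ and $\int t_i^{1/2}(-d\varphi_i')$ are bounded. By \eqref{br}, the conditional mean of $S$ is at most $CM(Nu^2+u\sqrt N)\le CMNu^2$.

Second, the shifted pieces stay above $\ell_j>0$. They therefore meet only the $Ny$ walkers that reach $\ell_j$. Given all the other variables, the position of the $i$-th piece at time $\tau$ has density at most $1/(u\varphi_i(\tau))$, because $u_i$ is uniform. Its mean collision local time with any other trajectory is thus at most $\int d\tau/(u\varphi_i)\le C/u$. So the conditional mean of $-\log W$ is at most $CMNy/u$.

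Since $M\le Ny$ and $u=y^{1/3}$, we conclude that $\mathbb E_0W\ge\exp(-CN^2y^{5/3})$.

\emph{Conclusion.} A walker reaches $\ell_{j+1}$ only if its removed piece has $\min z_i\le-\delta$. By \eqref{br}, the conditional probability that at least $m$ walkers do so is at most
\[
2^Me^{-mN\delta^2}/\mathbb E_0W\le\exp\big(-mN\delta^2+C_1N^2y^{5/3}\big).
\]
Taking $m=\lceil2C_1N\delta^{-2}y^{5/3}\rceil\ge1$ gives \eqref{DG}. \qed

\section{Summary and future work}
We have found the limit shape \eqref{final} of reuniting walkers with a contact repulsion of order $\sqrt N$, in both the free and the confined phase. The Coulomb gas of Bethe roots and the density of bosons are linked in a simple way: the equilibrium measure is the sum of the local Fermi seas at half time,
\[
\nu_L=\int_0^L\sigma_{Q(x,1/2)}\,dx .
\]
The shape does not depend on the wall parameters $\alpha,\beta\in[0,\infty]$.

Three questions are not settled here. First, Theorem \ref{t:top} is proved only for absorbing walls. Second, our estimates do not reach the fluctuations. In the bulk one expects a Gaussian free field in the coordinates $(Q,v)$, with the varying Luttinger parameter $Z(Q)^2$. Third, attractive walls would bring complex Bethe roots, and they are not covered by the lower bound of sect. \ref{BW}.

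\end{document}
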